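# Inverse Theorems for Kernel Mean Matching under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for kernel mean matching (KMM) derive a convergence rate from the regularity of the regression function. We ask whether the rate, in turn, forces the regularity. For the Gaussian kernel and at least two covariates, we prove that KMM attains the parametric rate under every admissible *covariate shift* if and only if the regression function lies in the reproducing kernel Hilbert space. We also find the exact rate exponent of every continuous regression function: it is determined by the function's order of growth in the complex domain. In particular, for a logistic regression function KMM can be slower than every polynomial rate, even when the training and test distributions coincide. With a single covariate, the parametric rate extends well beyond the Hilbert space.

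## 1. Introduction

When labels are available only from a biased sample, a common remedy is to reweight that sample until it resembles the test data. Kernel mean matching (KMM) (Huang et al., 2007; Gretton et al., 2009) does this by choosing weights in $[0,B]$ that bring the two sample means as close as possible in a reproducing kernel Hilbert space (RKHS) $\mathcal H$.

Yu & Szepesvári (2012) analyzed the resulting estimate of the mean test label. They proved a parametric rate when the regression function $m$ lies in $\mathcal H$, and polynomial or logarithmic rates when $m$ is approximated by $\mathcal H$ at a polynomial or logarithmic speed. They regarded $m\in\mathcal H$ as unrealistic, and wondered whether approximating $m$ can be avoided.

We turn their theorems around: *for which individual functions $m$ does KMM converge at a given rate?* For the Gaussian kernel in dimension $d\ge2$, each of the three theorems has a converse.

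Theorem 1 shows that KMM is $\sqrt n$-consistent under every shift with density ratio at most $B$ exactly when $m\in\mathcal H$. No uniformity over shifts is assumed. The proof rests on a fact of independent interest: a continuous function belongs to the Gaussian RKHS as soon as its kernel interpolants are uniformly bounded in the *supremum* norm.

Theorem 2 shows that the best exponent $r\le 1/2$ for which the rate $n^{-r}$ holds under every such shift is $\min\{1/2,1/\rho\}$, where $\rho$ is the order of $m$ as an entire function. If the density ratio is bounded by a constant smaller than $B$, or if there is no shift at all, the exponent is $\min\{1/2,2/\rho\}$. Theorem 3 reverses the logarithmic bound, up to iterated logarithms.

The dimension matters. Theorem 4 shows that on an interval KMM keeps the parametric rate for many functions outside $\mathcal H$.

## 2. Preliminaries

We first fix the setting and review earlier work.

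### 2.1. Problem Setup

We observe $n$ labelled pairs $(X_i,Y_i)$ with $X_i\sim P$, and $n$ unlabelled inputs from $Q$, all independent.

**Assumption 1 (Covariate shift assumption)** *The label $Y\in[0,1]$ has one fixed conditional law given $X$, and $m(x):=\mathbb E[Y|X=x]$ is continuous.*

**Assumption 2 (Gaussian kernel assumption)** *The domain is $\mathcal X=[-a,a]^d$ and $k(x,x')=e^{-|x-x'|^2/2}$.*

Since $a$ is arbitrary, this covers every fixed bandwidth. Write $k_x=k(x,\cdot)$, $\mu f=\int f\,\mathrm d\mu$ and $\Phi\mu=\int k_x\,\mu(\mathrm dx)$. Let $P_n,Q_n$ be the empirical measures of the inputs. For a fixed cap $B>1$, KMM solves

$$\hat L:=\min\{\|\Phi(w-Q_n)\|_{\mathcal H}:0\le w\le BP_n\}.\tag{1}$$

This is the program studied by Yu & Szepesvári (2012), which has no normalization constraint. The minimizing measure $\hat w=\frac1n\sum_i\hat\beta_i\delta_{X_i}$ is unique, and we give tied inputs equal weights. The *error* of KMM is $\frac1n\sum_i\hat\beta_iY_i-Qm$.

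For $1\le b\le B$, let $\mathcal S_b$ be the set of *shifts* $(P,Q)$ with $Q\le bP$. Thus $\mathcal S_B$ is the class covered by Yu & Szepesvári (2012), while $\mathcal S_1$ means $P=Q$. The purely atomic shifts in $\mathcal S_b$ form a complete metric space $\mathcal S_b^{\rm at}$ under total variation.

KMM *has rate* $r_n$ under a shift if its error is $O_P(r_n)$. The rate is *uniform* over a class of shifts if, at each confidence level, one constant serves the whole class. We always take $r_n\ge n^{-1/2}$. By Hoeffding's inequality the error differs from

$$D_n:=(\hat w-Q_n)m$$

by $O_P(n^{-1/2})$, uniformly, so it suffices to study $D_n$. For every $h\in\mathcal H$,

$$|D_n|\le(B+1)\|m-h\|_\infty+\|h\|_{\mathcal H}\hat L.\tag{2}$$

The *order* $\rho(m)$ is the infimum of those $\rho>0$ for which $m$ extends to an entire function on $\mathbb C^d$ that is $O(e^{|z|^\rho})$. It is $\infty$ if there is no such $\rho$. Constants $c,C>0$ may change from line to line.

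### 2.2. What Is Known?

Later work has supplied further sufficient conditions. Lam et al. (2020) improve the polynomial bound by combining KMM with a regression estimate. Hirshberg et al. (2019) and Kallus (2020) study related penalized weights, and Zaytsev et al. (2026) extend the parametric bound to dependent samples. We know of no earlier result that deduces regularity of $m$ from the performance of KMM. In the terminology of Kerkyacharian & Picard (2002), we are asking for the *maxisets* of KMM.

### 2.3. Kernel Interpolation

For a finite set $Z\subset\mathcal X$, let $\sum_{z\in Z}u_z(x)k_z$ be the orthogonal projection of $k_x$ onto $\operatorname{span}\{k_z:z\in Z\}$. The interpolant and the Lebesgue function are

$$I_Zm(x)=\sum_zu_z(x)m(z),\qquad\Lambda_Z(x)=\sum_z|u_z(x)|.$$

It is classical that $I_Zm$ has the least norm among interpolants in $\mathcal H$, and that $m\in\mathcal H$ if and only if $\sup_Z\|I_Zm\|_{\mathcal H}<\infty$. The inverse theorems of Schaback & Wendland (2002) and Wenzel (2023) infer smoothness from the *decay* of interpolation errors, whereas in Theorem 1 we will have only their boundedness.

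Closest to our analysis is Yarotsky (2013), who treats Gaussian interpolation at arbitrary nodes on a line. We borrow his use of the Harish-Chandra–Itzykson–Zuber formula. We also use coalescing nodes, as in de Boor & Ron (1990), and polynomial ideals in the Fock space, as in Newman & Shapiro (1966).

## 3. Motivation

The Gaussian RKHS is very small: it contains no nonzero constant (Steinwart et al., 2006). A user of KMM must therefore hope that the method works for ordinary smooth functions outside it.

Consider $m(x)=1/(1+e^{-x_1})$. On $[-1,1]$ the hope is justified, since Theorem 4 gives the rate $n^{-1/2}$ uniformly over $\mathcal S_B$. Now add a second covariate, on which the label does not depend. Since $m$ has complex poles, Theorem 2 gives a *fixed* distribution $P$ on $[-1,1]^2$ such that, with $Q=P$, KMM does not have rate $n^{-r}$ for any $r>0$. On the same data, the unweighted average of the labels has rate $n^{-1/2}$.

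## 4. Theoretical Analysis

We first convert a rate into a bound on interpolants, and then convert that bound into regularity. Put

$$\Delta_n=n^{-\kappa/2},\qquad\kappa=1\ \text{ if }b=B,\qquad\kappa=2\ \text{ if }b<B.$$

### 4.1. From rates to interpolation

If the test sample has more mass at a point than the cap allows, KMM redistributes the excess by kernel interpolation. The first lemma exploits this.

**Lemma 1** *Suppose KMM has rate $r_n$ under every shift in a nonmeagre subset of $\mathcal S_b^{\rm at}$. Then there are a finite set $Z_0$ and constants $c,C,n_0$ such that, for all $n\ge n_0$ and $x\in\mathcal X$,*

$$\Delta_n|m(x)-I_Zm(x)|\le Cr_n\quad\text{if }Z\supseteq Z_0,\ \ 1\le|Z|\le\sqrt n,\ \ \Lambda_Z(x)\Delta_n\le c.\tag{3}$$

*If the rate is uniform over $\mathcal S_b$, one can take $Z_0=\emptyset$.*

*Proof:* For $A\in\mathbb N$, the shifts satisfying

$$\Pr(|D_n|>Ar_n)\le1/100\quad\text{for all }n\tag{4}$$

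form a closed subset of $\mathcal S_b^{\rm at}$. The union of these sets is nonmeagre, so one of them has nonempty interior.

Finitely supported shifts with $0<Q(z)<BP(z)$ on their support are dense. Indeed, we may move the mass outside a large finite set to one point, and then mix a little of $P$ into $Q$. Hence there are such a shift $(P^\circ,Q^\circ)$, with support $Z_0$, and $\eta>0$ such that (4) holds for

$$(P,Q)=(1-\eta)(P^\circ,Q^\circ)+\eta(P',Q')$$

whenever $(P',Q')\in\mathcal S_b^{\rm at}$. In the uniform case take $\eta=1$ and $Z_0=\emptyset$.

Let $Z$ and $x\notin Z$ be as in (3), and write $u_z=u_z(x)$. Define a probability measure on $Z$ by $\mu(z)=|u_z|/(2\Lambda_Z(x))+1/(2|Z|)$. Choose

$$P'=\tfrac1{2B}\delta_x+(1-\tfrac1{2B})\mu,\quad Q'=\tfrac12\delta_x+\tfrac12\mu\qquad\text{if }b=B,$$

$$P'=Q'=\tfrac1{\eta n}\delta_x+(1-\tfrac1{\eta n})\mu\qquad\text{if }b<B.$$

For large $n$ and $z\in Z$ we have $P(z)\ge\eta\mu(z)/2$ and $\gamma P(z)\le Q(z)\le(B-\gamma)P(z)$, where $\gamma>0$ does not depend on $Z,x,n$. Since $nP(z)\ge\eta\sqrt n/4$, Chernoff's bound shows that, with probability tending to one uniformly in $Z$ and $x$,

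$$\gamma P(z)/2\le Q_n(z)\le BP_n(z)-\gamma P(z)/2\quad\text{for all }z\in Z.\tag{5}$$

Let $\Delta=Q_n(x)-BP_n(x)$, whose law does not depend on $Z$ or $x$. If $b=B$, then $\sqrt n\Delta$ has a nondegenerate centred normal limit. If $b<B$, then $x$ occurs once in the test sample and never in the training sample with probability tending to $e^{-2}$. In both cases there are $c_1,c_2>0$ such that, for large $n$, the event that (5) holds and $c_1\Delta_n\le\Delta\le c_2\Delta_n$ has probability above $1/10$.

On this event consider

$$w=Q_n-\Delta\Big(\delta_x-\sum_zu_z\delta_z\Big).$$

We have $w(x)=BP_n(x)$ and $\Delta|u_z|\le4c_2cP(z)/\eta$. So $w$ is feasible by (5), provided $c$ is small.

To see that $w$ is optimal, let $v=k_x-\sum_zu_zk_z$. This function vanishes on $Z$, and $v(x)=\|v\|_{\mathcal H}^2$. Every feasible $w'$ therefore satisfies $\langle\Phi(Q_n-w'),v\rangle\ge\Delta\|v\|_{\mathcal H}^2$. Its objective is thus at least $\Delta\|v\|_{\mathcal H}$, which is the value at $w$.

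Hence $D_n=-\Delta\,(m-I_Zm)(x)$ with probability above $1/10$. Comparing with (4) gives (3). ∎

### 4.2. From interpolation to smoothness

We need two facts in one dimension. Let $T\subset[-\tau,\tau]$ have $N$ points, where $\tau\le a$. Let $G_T$ be the span of the functions $s\mapsto e^{-(s-t)^2/2}$, $t\in T$.

First, a unit vector $f$ of the univariate RKHS satisfies $|f^{(N)}|^2\le(2N-1)!!\le2^NN!$. If $f$ vanishes on $T$, the remainder formula for polynomial interpolation gives $|f(s)|\le(|s|+\tau)^N\sqrt{2^N/N!}$. By duality,

$$\operatorname{dist}_{\mathcal H}(k_s,G_T)\le\pi_N:=(6a\sqrt d)^N/\sqrt{N!}\qquad(|s|\le2a\sqrt d).\tag{6}$$

Second, let $u_t\in G_T$ be the cardinal functions of $T$, and let $\ell_t$ be its Lagrange polynomials. Then

$$|u_t(s)|\le Ce^{|s|^2}|\ell_t(s)|\qquad(s\in\mathbb C),\tag{7}$$

with $C$ depending only on $a$. To see this, recall the Harish-Chandra–Itzykson–Zuber formula (Yarotsky, 2013, eq. (2)). Up to a constant, $\det[e^{t_is_j}]$ equals the product of the Vandermonde determinants of $(t_i)$ and $(s_j)$ times the Haar integral of $\exp\operatorname{tr}(\operatorname{diag}(t_i)U\operatorname{diag}(s_j)U^*)$ over unitary $U$. Moving one real $s_j$ from $t$ to $s$ changes the exponent by at most $\tau|s-t|$ in modulus. Cramer's rule gives $|u_t(s)|\le|e^{(t^2-s^2)/2}\ell_t(s)|e^{\tau|s-t|}$, and (7) follows.

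The next lemma uses a second dimension. A node placed just off a line of other nodes greatly amplifies the interpolation error at that node.

**Lemma 2** *Assume (3). Fix $\tau\in(0,a]$ and a compact set of triples $(x,\omega,\nu)$ such that $\omega,\nu$ are orthonormal, the line $x+\mathbb R\omega$ misses $Z_0$, and $x+s\omega+y\nu\in\mathcal X$ for $|s|\le\tau$, $0\le y\le\tau$. Let $\lambda\ge1$ bound $\sum_t|u_t(s)|$ for $|s|\le\tau$ and for $s=\langle z-x,\omega\rangle$, $z\in Z_0$. If $n$ is large, $N\le\sqrt n/2$ and $\pi_N\le\Delta_n$, then*

$$\inf_{f\in G_T}\ \sup_{|s|\le\tau}|m(x+s\omega)-f(s)|\le C\lambda^2r_n,$$

*where $C$ does not depend on $n$, $T$ or the triple.*

*Proof:* Put $\epsilon=C_1\lambda\Delta_n$, with $C_1$ a large constant. We may assume that $\epsilon$ is below a small constant. Otherwise the claim is trivial, because $r_n\ge\Delta_n$.

Let $Z'=\{x+t\omega+\epsilon\nu:t\in T\}$. Fix $|s|\le\tau$ and set

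$$z_0=x+s\omega,\qquad x^*=z_0+y\nu,\qquad Z=Z'\cup Z_0\cup\{z_0\},$$

where the constant $y$ is chosen below.

Let $v_z$ be the component of $k_z$ orthogonal to $\{k_{z'}:z'\in Z'\}$. If $\bar z$ is the orthogonal projection of $z$ onto the line $x+\epsilon\nu+\mathbb R\omega$, then $k_z-e^{-|z-\bar z|^2/2}k_{\bar z}$ vanishes on that line. By (6), it is within $\pi_N$ of $v_z$. Let $v_z^\circ$ denote the same expression for $\epsilon=0$, and let $g$ be the derivative of $z\mapsto k_z$ at $z_0$ in direction $\nu$. Then

$$v_z=v_z^\circ+O(\epsilon),\qquad v_{z_0}/\epsilon=-g+O(\epsilon+1/C_1),\qquad v_{x^*}^\circ=yg+O(y^2).$$

The vectors $g$ and $v_z^\circ$ ($z\in Z_0$) are linearly independent, because evaluations at distinct points and a directional derivative are independent functionals on $\mathcal H$. By compactness, their Gram matrix has a uniformly bounded inverse.

Fix $y\le\tau$ so small that $x^*\notin Z_0$ and the coefficient of $g$ in the projection of $v^\circ_{x^*}$ onto their span lies in $[y/2,2y]$. For large $C_1$ and small $\epsilon$, the projection of $v_{x^*}$ onto the span of $v_{z_0}$ and $v_z$ ($z\in Z_0$) is then $\alpha_0v_{z_0}+\sum\alpha_zv_z$, with $|\alpha_0|\asymp1/\epsilon$ and $\alpha_z=O(1)$.

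Writing $R=m-I_{Z'}m$, we obtain

$$(m-I_Zm)(x^*)=R(x^*)-\alpha_0R(z_0)-\sum_{z\in Z_0}\alpha_zR(z).$$

At each point on the right we have $\Lambda_{Z'}\le\lambda$, so $|R|\le2\lambda$ there and $\Lambda_Z(x^*)\le C\lambda/\epsilon$. For large $C_1$, (3) applies and gives

$$|R(z_0)|\le C\epsilon(r_n/\Delta_n+\lambda)\le C\lambda^2r_n.$$

Finally, $Z'$ does not depend on $s$, and $s\mapsto I_{Z'}m(x+s\omega)$ belongs to $G_T$. ∎

**Lemma 3** *Let $d\ge2$, and suppose (3) holds with $r_n=n^{-r}$, $0<r\le1/2$. Then $m$ extends to an entire function with $|m(z)|\le C\exp(C|z|^{\kappa/r})$.*

*Proof:* Take an interior point of $\mathcal X$ outside $Z_0$, and a line through it that misses $Z_0$. For small $\tau$, Lemma 2 applies to all $x$ near this point and all $\omega$ near this direction.

Let $T_N$ be the first $N$ Leja points of $[-\tau,\tau]$, so that each point maximizes the product of its distances to the previous ones. By Newton's formula, their polynomial Lebesgue constants obey $\Lambda_{N+1}\le2\Lambda_N+1$. Chebyshev's growth inequality then gives $\sum_t|\ell_t(s)|\le(C(1+|s|))^N$ on $\mathbb C$. In particular we may take $\lambda=C^N$.

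Lemma 2 with $n=\lfloor\pi_N^{-2/\kappa}\rfloor$ provides $f_N\in G_{T_N}$ within $C^N(N!)^{-r/\kappa}$ of $m(x+s\omega)$ on $[-\tau,\tau]$. The nodes are nested, so $f_N-f_{N-1}\in G_{T_N}$. By (7), the sum of these differences is an entire extension of $s\mapsto m(x+s\omega)$, bounded by

$$Ce^{|s|^2}\sum_N(C(1+|s|))^N(N!)^{-r/\kappa}\le C\exp(C|s|^{\kappa/r}).$$

Cauchy's estimates give $|\partial_\omega^jm(x)|\le C^{j+1}(j!)^{1-r/\kappa}$, uniformly in $x$ and $\omega$.

As a distribution in $x$, $\partial_\omega^jm=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\omega^\alpha\partial^\alpha m$ is a homogeneous polynomial in $\omega$. We have bounded it on an open set of directions, so each $\partial^\alpha m$ obeys the same bound with a larger $C$. Thus $m$ agrees locally with an entire function of the stated growth. The interior of $\mathcal X$ minus $Z_0$ is connected and $m$ is continuous, so one such function agrees with $m$ on all of $\mathcal X$. ∎

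### 4.3. The inverse theorems

We begin with the parametric rate, where the converse is exact.

**Theorem 1** *Under Assumptions 1–2 with $d\ge2$, the following are equivalent:*

1. *$m\in\mathcal H$;*
2. *KMM has rate $n^{-1/2}$ uniformly over $\mathcal S_B$;*
3. *KMM has rate $n^{-1/2}$ under each shift in $\mathcal S_B$;*
4. *$\sup_Z\|I_Zm\|_\infty<\infty$, where $Z$ ranges over the finite subsets of $\mathcal X$.*

*If they fail, the rate $n^{-1/2}$ holds only on a meagre subset of $\mathcal S_B^{\rm at}$.*

The idea is to bound the inner product of $m$ with a Gaussian times a polynomial $g$, by placing the nodes on the zero set of $g$. Such nodes cannot distinguish $g$ from its multiples. We therefore add to $g$ a term of very high degree, whose norm is small but becomes large on multiplication by any coordinate.

*Proof:* The implication $1\Rightarrow2$ is Theorem 1 of Yu & Szepesvári (2012), and $2\Rightarrow3$ and $1\Rightarrow4$ are immediate. By Lemma 1 with $n\to\infty$ and Baire's theorem, all remaining claims follow if we deduce $m\in\mathcal H$ from

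$$\sup_{Z\supseteq Z_0}\|m-I_Zm\|_\infty<\infty\quad\text{for some finite }Z_0.\tag{8}$$

Note that (8) implies (3) with $r_n=\Delta_n=n^{-1/2}$, so Lemma 3 applies.

*Step 1: passage to the Fock space.* Translate coordinates so that a closed ball $\mathbb B$ about $0$, of radius at most one, lies in the interior of $\mathcal X$ and misses $Z_0$.

Let $\mathcal F$ be the Hilbert space of real power series with inner product $\langle f,g\rangle=\sum_\alpha\alpha!f_\alpha g_\alpha$ and norm $\|\cdot\|$. Its reproducing kernel is $e_z(x)=e^{\langle z,x\rangle}$. Put $M=e^{|x|^2/2}m$. Our goal is to show $M\in\mathcal F$.

An integer subscript on a power series denotes its homogeneous part of that degree. By Lemma 3, $|M(z)|\le Ce^{C|z|^2}$. So the degree $j$ Taylor coefficients of $M$, about any fixed centre, are at most $C^{j+1}/\sqrt{j!}$, and $\|M_j\|\le C^{j+1}$.

Call $\varphi\in\mathcal F$ *rapid* if $\|\varphi_j\|^{1/j}\to0$. For rapid $\varphi$ the pairing $\langle M,\varphi\rangle=\sum_j\langle M_j,\varphi_j\rangle$ converges, and $\langle M,e_z\rangle=M(z)$. With $\Pi_{\mathcal J}$ the orthogonal projection onto $\mathcal J$, (8) gives a constant $A$ such that

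$$|\langle M,e_x-\Pi_{\mathcal J}e_x\rangle|\le A\qquad(x\in\mathbb B)\tag{9}$$

for every $\mathcal J=\operatorname{span}\{e_z:z\in Z\}$ with $Z\supseteq Z_0$.

Let $\gamma$ be a real-analytic parametrization of a small piece of a submanifold, with $\gamma(0)\in\mathbb B$. Then (9) also holds for

$$\mathcal J(\gamma,L)=\operatorname{span}\big(\{e_z:z\in Z_0\}\cup\{\partial_s^\alpha e_{\gamma(s)}|_{s=0}:|\alpha|\le L\}\big).$$

Indeed, take $Z=Z_0\cup\{\gamma(\delta\alpha):|\alpha|\le L\}$ and let $\delta\to0$. The forward difference quotients converge to the derivatives, both in $\mathcal F$ and after pairing with $M$. The limiting vectors are linearly independent, so the coefficients of the projections converge too.

*Step 2: growth in real directions.* We claim that, for every $K>1$,

$$\sup_{\omega\in\mathbb R^d,\,|\omega|=1}|M_j(\omega)|\le C_KK^j/\sqrt{j!}.\tag{10}$$

First let $\omega$ range over a compact set of unit vectors whose lines $\mathbb R\omega$ miss $Z_0$, and let $\nu\perp\omega$ be a unit vector. Take $\gamma(s)=s\omega+s^j\nu/\sqrt{j!}$, with $j\ge2$. The functions $\chi_i=\langle\omega,\cdot\rangle^i/\sqrt{i!}$ are orthonormal. The space $\mathcal J(\gamma,j)$ is spanned by $\chi_0,\dots,\chi_{j-1}$, by $\zeta=\chi_j+\langle\nu,\cdot\rangle$, and by the $e_z$ with $z\in Z_0$.

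Let $v_z$ now be the component of $e_z$ orthogonal to $\chi_0,\dots,\chi_{j-1}$. As $j\to\infty$, we have $v_z\to e_z-e_{\langle z,\omega\rangle\omega}$ and $\langle v_z,\chi_j\rangle\to0$, while $\langle M,v_z\rangle$ stays bounded. All of this is uniform in $\omega$.

The limits of the $v_z$ ($z\in Z_0$), together with $\langle\nu,\cdot\rangle$, are linearly independent. Let $\theta$ be the squared distance of $\langle\nu,\cdot\rangle$ from the span of the others. By compactness $\theta$ is bounded below.

Project $v_{y\nu}=e_{y\nu}-1$ onto the span of $\zeta$ and the $v_z$ ($z\in Z_0$). The coefficients stay bounded, and that of $\zeta$ tends to $(y\theta+O(y^2))/(1+\theta)$. For small fixed $y$, (9) at $x=y\nu$ therefore bounds

$$\langle M,\zeta\rangle=\sqrt{j!}\,M_j(\omega)+\partial_\nu M(0).$$

Only finitely many directions were excluded. Thus, for any small $\delta>0$ and on any great circle, $M_j$ is a trigonometric polynomial of degree at most $j$ that is bounded by $C_\delta/\sqrt{j!}$ outside a set of measure $\delta$. The Remez inequality (Borwein & Erdélyi, 1995, Theorem 5.1.2) bounds it everywhere by $e^{4\delta j}$ times that amount. This proves (10).

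Next, the polynomials are the orthogonal sum of the spaces $\mathcal P_{i\ell}=\{|x|^{2i}Y\}$, where $Y$ is harmonic and homogeneous of degree $\ell$. With $j=2i+\ell$, rising factorials $(\cdot)_q$, and the normalized measure on the sphere, the standard norm formula is

$$\big\||x|^{2i}Y\big\|^2=2^j\,i!\,(d/2)_{i+\ell}\,\|Y\|_{L^2(S^{d-1})}^2.\tag{11}$$

Since $(d/2)_q\le q!(q+1)^d$ and $\binom ji\ge4^i/(2i+1)$, the factor in (11) is at most $2^\ell j!(j+1)^{d+1}$.

Fix $K=2^{1/100}$. Let $\|\cdot\|_*$ be the Hilbert norm obtained by giving $\mathcal P_{i\ell}$ the weight $K^j2^\ell$. Applying (10) with a smaller base, and then the Cauchy–Schwarz inequality, we get

$$|\langle M,f\rangle|\le C\|f\|_*.\tag{12}$$

*Step 3: isolating one polynomial.* Let $g$ be a real polynomial that vanishes on $Z_0$, has $g(0)=1$, and is negative somewhere in $\mathbb B$. Fix an integer $D\ge\max(\deg g,|Z_0|+1)$. For large even $N$ let

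$$t(x)=N^{-1/4}|x|^N\big/\big\||x|^N\big\|.$$

For each sign $\sigma=\pm1$ there is a real polynomial $g_\sigma$, with $\deg g_\sigma\le D$ and $\|g_\sigma-g\|\le2^{-N}$, such that $p_\sigma=g_\sigma+\sigma t$ has the following properties:

- it vanishes on $Z_0$;
- it is irreducible over $\mathbb C$;
- it has a zero in $\mathbb B$ at which its gradient is nonzero.

Indeed, $|t|\le C^N/\sqrt{N!}$ on $\mathcal X$, so a tiny correction gives the first property. Now consider the linear system spanned by the corrected polynomial and all polynomials of degree at most $D$ vanishing on $Z_0$. Its base locus in $\mathbb C^d$ is $Z_0$, and it defines a map whose image has dimension $d\ge2$. By Bertini's theorem (Jouanolou, 1983, Théorème 6.3), its general member is irreducible and nonsingular off $Z_0$. Real open sets of parameters are Zariski dense, so an arbitrarily small real perturbation suffices. The sign change of $g$ supplies the zero in $\mathbb B$.

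Let $\mathcal F_0=\{f\in\mathcal F:f(0)=0\}$. By (11), multiplication by $t$ factors on the polynomials of $\mathcal F_0$ as $U\Gamma$. Here $U$ is an isometry taking $\mathcal P_{i\ell}$ to $\mathcal P_{i+N/2,\ell}$, and $\Gamma$ acts on $\mathcal P_{i\ell}$ as a positive scalar with

$$\Gamma^2\ge N^{-1/2}H_q,\qquad H_q:=\prod_{s=0}^{q-1}\Big(1+\frac N{d+2s}\Big),\qquad q=i+\ell\in[j/2,j].$$

Let $Ef=g\,\Gamma^{-1}f$. Multiplication by $g$ has norm at most $Cj^{D/2}$ in degree $j\ge1$. If $N\ge2^{D+1}(d+2)$, then $(1+1/q)^{D+1}\le1+N/(d+2q)$, so $q^{D+1}/H_q$ is nonincreasing in $q\ge1$. Also $H_1\ge N/d$ and $H_{\lceil N/4\rceil}\ge2^{N/4}$. Hence, for large $N$,

$$\|E|_{\mathcal P_{i\ell}}\|\le CN^{-1/4}j^{-1/2}\ \ (j\ge1),\qquad\|E|_{\mathcal P_{i\ell}}\|\le K^{-10N}\ \ (j\ge N/2).\tag{13}$$

The operator $E$ changes each of $j$ and $\ell$ by at most $D$. Up to a constant independent of $N$, these block bounds therefore control $E$ and its $\mathcal F$-adjoint $E^*$ in both $\|\cdot\|$ and $\|\cdot\|_*$. The same holds for $E_\sigma=g_\sigma\Gamma^{-1}$, and $E_\sigma-E=O(2^{-N})$ in both norms.

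The operator $S=\sigma U+E_\sigma$ on $\mathcal F_0$ is bounded below and satisfies $S\Gamma f=p_\sigma f$. Its range is thus the closure of $\{p_\sigma f:f\in\mathbb R[x],\ f(0)=0\}$. The component of $p_\sigma$ orthogonal to this range is

$$\psi_\sigma=p_\sigma-Sy_\sigma,\qquad y_\sigma=(S^*S)^{-1}S^*p_\sigma.$$

The range of $S$ is orthogonal to the constant $1$. So the projection of $1$ onto $(p_\sigma\mathbb R[x])^\perp$ is

$$\varphi=1-p_\sigma(0)\,\psi_\sigma/\|\psi_\sigma\|^2.\tag{14}$$

Both $\psi_\sigma$ and $\varphi$ are rapid. To see this, write $y_\sigma=S^*p_\sigma-(S^*S-I)y_\sigma$. The first term is a polynomial. The operator $S^*S-I$ changes degrees by at most $N$, and by (13) its blocks tend to zero as the degree grows. If $\tau_j$ is the norm of the part of $y_\sigma$ in degrees at least $j$, then $\tau_j\le o(1)\tau_{j-N}$ as $j\to\infty$. Hence $\tau_j^{1/j}\to0$.

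Now let $N\to\infty$, measuring all errors in $\|\cdot\|_*$. In this norm $U$ and $t$ have size at most $K^N$, and $U^*$ has size at most one. The operator $U^*$ annihilates degrees up to $N$, so $U^*p_\sigma=0$. The terms $U^*E_\sigma$, $E_\sigma^*U$ and $E_\sigma^*t$ involve only blocks with $j\ge N-D\ge N/2$. By (13),

$$S^*S=I+E^*E+O(K^{-9N}),\qquad S^*p_\sigma=E^*g+O(K^{-9N}).$$

Put $y=(I+E^*E)^{-1}E^*g$, which is $O(N^{-1/4})$ and does not depend on $\sigma$. A Neumann series gives $y_\sigma=y+O(K^{-9N})$, and so

$$\psi_\sigma=g-Ey+\sigma(t-Uy)+O(K^{-8N}).$$

The term carrying $\sigma$ cancels when we average the two signs. Therefore

$$\big\|\tfrac12(\psi_++\psi_-)-g\big\|_*\to0.\tag{15}$$

*Step 4: reaching $\varphi$ from nodes in $\mathcal X$.* We show that the function in (14) satisfies

$$|\langle M,1-\varphi\rangle|\le A.\tag{16}$$

In this step $p=p_\sigma$ is fixed, and constants may depend on it. Let $V\subset\mathbb C^d$ be its zero set, and let $\gamma$ be a real-analytic chart of $V\cap\mathbb R^d$ at the regular zero $x^\circ\in\mathbb B$. Write $\mathcal J=\mathcal J(\gamma,L)$. Since $\mathcal J\perp p\mathbb R[x]$, we have $\Pi_{\mathcal J}1=\Pi_{\mathcal J}\varphi$. By (9) at $x=0$, it suffices to prove that $\langle M,\varphi-\Pi_{\mathcal J}\varphi\rangle\to0$ as $L\to\infty$.

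There is a polynomial $h$ with $\|h\|\le C^L$ that agrees with $M$ on $Z_0$ and to order $L$ at $x^\circ$. To build it, start from the Taylor polynomial at $x^\circ$, whose norm is at most $C^L$ and whose errors on $Z_0$ are at most $C^L/\sqrt{L!}$. Correct the error at $z\in Z_0$ by a multiple of

$$b_z(x)\big(\langle x-x^\circ,z-x^\circ\rangle/|z-x^\circ|^2\big)^{L+1},$$

where $b_z$ is a fixed polynomial equal to $1$ at $z$ and to $0$ on the rest of $Z_0$. These products have norm at most $C^L\sqrt{L!}$, so $\|h\|\le C^L$.

Set $f=M-\Pi_{\mathcal J}h$. Then $\langle M,\varphi-\Pi_{\mathcal J}\varphi\rangle=\langle f,\varphi\rangle$. Moreover $\|f_j\|\le C^{L+j}$, and $f\circ\gamma$ vanishes to order $L$ at $0$.

Let $l=\lfloor cL\rfloor$, with $c\le1$ to be chosen, and let $\tilde f=\sum_{j\le l}f_j$. On any fixed compact set, $|f-\tilde f|\le C^L/\sqrt{l!}$. Since $p$ has degree $N$ and contains the monomial $x_d^N$, division gives $\tilde f-q\in p\mathbb R[x]$ for a polynomial $q$ with $\deg q\le l$ and $\deg_{x_d}q<N$. Let $[q]$ be the largest modulus of a coefficient of $q$.

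Extend $\gamma$ holomorphically. Let $V_1\subset V_2$ be the images of two small closed complex balls about $0$, the second with twice the radius of the first. We use the inequality

$$[q]\le C_1^l\sup_{V_1}|q|,\tag{17}$$

where $C_1$ depends only on $p$ and $V_1$. This is a form of an estimate of Sadullaev (1983), and we include a proof.

Choose a closed polydisc in $\mathbb C^{d-1}$ on which the discriminant of $p$ in $x_d$ has no zero, and let $V_0\subset V$ lie above it. Solving a Vandermonde system and applying Cauchy's estimates gives $[q]\le C^l\sup_{V_0}|q|$. Because $p$ is irreducible, the regular part of $V$ is a connected complex manifold. A chain of three-ball inequalities therefore gives

$$\sup_{V_0}|q|\le\big(\sup_{V_1}|q|\big)^{\vartheta}\big(\sup_{V_3}|q|\big)^{1-\vartheta}$$

for a fixed $\vartheta\in(0,1)$ and a fixed compact $V_3\subset V$. As $\sup_{V_3}|q|\le C^l[q]$, (17) follows.

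The Schwarz lemma gives $\sup_{V_1}|f|\le2^{-L}\sup_{V_2}|f|$. Also $q=\tilde f$ on $V$, and $\sup_{V_2}|q|\le C_2^l[q]$. Combining these with (17),

$$[q]\le2^{-L}(C_1C_2)^l[q]+C^L/\sqrt{l!}.$$

Choose $c$ with $(C_1C_2)^c\le\sqrt2$. Then $[q]\le C^L/\sqrt{l!}$, so $\|q_j\|\le C^L\sqrt{j!/l!}$. Since $\varphi\perp p\mathbb R[x]$,

$$|\langle f,\varphi\rangle|\le C^L\sum_{j\le l}\sqrt{j!/l!}\,\|\varphi_j\|+\sum_{j>l}C^{L+j}\|\varphi_j\|.$$

The terms with $j\le l/2$ have total tending to zero because of the factorials. The remaining terms do so because $\varphi$ is rapid. This proves (16).

*Step 5: conclusion.* By (14) and (16),

$$|p_\sigma(0)|\,|\langle M,\psi_\sigma\rangle|\le A\|\psi_\sigma\|^2\le A\|p_\sigma\|^2.$$

As $N\to\infty$, $p_\sigma(0)\to1$ and $\|p_\sigma\|\to\|g\|$. With (12) and (15), this yields $|\langle M,g\rangle|\le A\|g\|^2$.

Fix a polynomial $g^*$ that vanishes on $Z_0$, equals $1$ at $0$, and equals $-2$ at another point of $\mathbb B$. Let $q$ be any polynomial with $\|q\|\le1$ that vanishes on $Z_0\cup\{0\}$. Then $|q|\le e^{1/2}<2$ on $\mathbb B$, so both $g^*\pm q$ are admissible in Step 3. Hence $|\langle M,q\rangle|\le A(\|g^*\|+1)^2$.

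The constraints on $q$ are finitely many bounded point evaluations. It follows that $|\langle M,f\rangle|\le C\|f\|$ for all polynomials $f$. Taking $f=\sum_{j\le J}M_j$ and letting $J\to\infty$ shows that $M\in\mathcal F$. ∎

Thus the hypothesis $m\in\mathcal H$ cannot be relaxed to admit even one further continuous function. The failure may nevertheless be mild, and the next theorem measures it. Let $r_b(m)$ be the supremum of those $r\in[0,1/2]$ for which KMM has rate $n^{-r}$ under every shift in $\mathcal S_b$.

**Theorem 2** *Under Assumptions 1–2 with $d\ge2$,*

$$r_B(m)=\min\Big\{\frac12,\frac1{\rho(m)}\Big\},\qquad r_b(m)=\min\Big\{\frac12,\frac2{\rho(m)}\Big\}\quad(1\le b<B).$$

*Every smaller exponent holds uniformly over $\mathcal S_b$. Outside a meagre subset of $\mathcal S_b^{\rm at}$, no exponent in $(r_b(m),1/2]$ holds.*

*Proof:* If the rate $n^{-r}$ holds on a nonmeagre set, Lemmas 1 and 3 give $\rho(m)\le\kappa/r$. Taking a union over rational $r$ proves the last claim. Baire's theorem then gives $r_b(m)\le\min\{1/2,\kappa/\rho(m)\}$.

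For the other direction we first bound $\hat L$. Let $\beta=\mathrm dQ/\mathrm dP$. The measure $\beta P_n$ is feasible, so $\hat L=O_P(n^{-1/2})$ uniformly.

When $b<B$ we can do better. The minimax theorem gives

$$\hat L=\sup_{\|f\|_{\mathcal H}\le1}(Q_nf-BP_nf_+).$$

Truncating power series at degree $\lceil\log n\rceil$ shows that the unit ball has a $1/n$-net in $\|\cdot\|_\infty$ of log-cardinality $O(\log^{d+1}n)$. Choose $\gamma>0$ with $(1+\gamma)b\le(1-\gamma)B$. For each $f$ in the net, Chernoff's bound gives, with probability at least $1-2e^{-s}$,

$$Q_nf_+\le(1+\gamma)Qf_++Cs/n,\qquad P_nf_+\ge(1-\gamma)Pf_+-Cs/n.$$

A union bound yields $\hat L=O_P(n^{-1}\log^{d+1}n)$ uniformly. In both cases, then, $\hat L=O_P(n^{-\kappa/2+o(1)})$.

Suppose $\rho(m)<\infty$ and take $\rho>\max\{\rho(m),2\}$. Cauchy's estimates for $M=e^{|x|^2/2}m$ give

$$\|M_j\|_\infty\le C^{j+1}(j!)^{-1/\rho},\qquad\|M_j\|\le C^{j+1}(j!)^{1/2-1/\rho}.$$

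Let $N$ be least with $N!\ge n^\kappa$, so that $C^N=n^{o(1)}$. Put $h=e^{-|x|^2/2}\sum_{j<N}M_j$. Then

$$\|m-h\|_\infty\le n^{-\kappa/\rho+o(1)},\qquad\|h\|_{\mathcal H}\le n^{\kappa/2-\kappa/\rho+o(1)}.$$

By (2), $D_n=O_P(n^{-\kappa/\rho+o(1)})$ uniformly. Now let $\rho$ decrease to $\max\{\rho(m),2\}$. ∎

To compare this with the earlier bound, write $\mathcal A_\infty(m,R)=\inf_{\|h\|_{\mathcal H}\le R}\|m-h\|_\infty$. If $2<\rho=\rho(m)<\infty$, the approximants above give $\mathcal A_\infty(m,R)=O(R^{-\theta/2})$ for every $\theta<4/(\rho-2)$. As $\theta$ approaches this limit, the exponent $\theta/(2\theta+4)$ of Yu & Szepesvári (2012) tends to $1/\rho$. Their exponent is therefore exact over $\mathcal S_B$ for *each* such function.

For functions that are not entire of finite order, their remaining theorem gives the uniform rate $(\log n)^{-s}$ when $\mathcal A_\infty(m,R)=O((\log R)^{-s})$. This can also be reversed, using only problems with no shift.

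**Theorem 3** *Under Assumptions 1–2 with $d\ge2$, if KMM has rate $r_n$ uniformly over $\mathcal S_1$, then for some $C$ and all large $n$,*

$$\mathcal A_\infty(m,n^C)\le Cr_n(\log\log n)^{d+2}.$$

*In particular, the uniform rate $(\log n)^{-s}$ forces $\mathcal A_\infty(m,R)=O\big((\log R)^{-s}(\log\log R)^{d+2}\big)$.*

*Proof:* Lemma 1 gives (3) with $Z_0=\emptyset$ and $\Delta_n=1/n$. Let $N$ be least with $\pi_N\le1/n$, so that $N\log N=O(\log n)$. Let $T$ be the $N$ Chebyshev nodes of $[-a,a]$. By (7) we may take $\lambda=C\log N$.

Apply Lemma 2 with $\tau=a$ to all axis-parallel chords of the cube. For a chord with midpoint $x$, let $\nu$ be a signed coordinate vector orthogonal to it with $\langle x,\nu\rangle\le0$. If $I^{(i)}$ denotes Gaussian interpolation at $T$ in the $i$th variable, then $I^{(i)}$ has supremum operator norm at most $\lambda$, and $\|m-I^{(i)}m\|_\infty\le C\lambda^3r_n$.

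Telescoping shows that $h=I^{(1)}\cdots I^{(d)}m=I_{T^d}m$ is within $C\lambda^{d+2}r_n$ of $m$. The tensor polynomial interpolant of $e^{|x|^2/2}m$ on $T^d$ has coefficients at most $C^N$. Since $h$ is the interpolant of least norm, $\|h\|_{\mathcal H}\le C^N(N!)^{d/2}\le n^C$. ∎

### 4.4. Discussion

Is approximation by $\mathcal H$ necessary for KMM in general? On an interval it is not.

**Theorem 4** *Let $d=1$ and let Assumption 1 hold. KMM has rate $n^{-1/2}$ uniformly over $\mathcal S_B$ in each of the following cases:*

1. *$k$ is Gaussian and $m$ is holomorphic near $\{z\in\mathbb C:\operatorname{dist}(z,\mathcal X)\le2a\}$;*
2. *$k(x,x')=e^{-|x-x'|}$ and $m$ has bounded variation, in which case $m$ need not be continuous.*

*Proof:* Let $\xi=Q_n-\beta P_n$. For $s\in[0,1]$, let $w_s$ solve (1) with target $\beta P_n+s\xi$ in place of $Q_n$. Then $w_0=\beta P_n$ and $w_1=\hat w$. As usual for a strictly convex parametric quadratic program, $w_s$ is continuous and piecewise affine, with constant active constraints on each of finitely many intervals.

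On one such interval, let $Z$ be the set of training inputs at which neither constraint is active. The derivative $\dot w_s$ is supported on $Z$. Differentiating the optimality conditions gives $\dot w_sk_z=\xi k_z$ for $z\in Z$. Hence

$$\dot w_sm=\dot w_s(I_Zm)=\xi(I_Zm),$$

with $I_\emptyset=0$. Integrating over $s$ gives $D_n=\xi(\bar m-m)$, where $\bar m$ is a convex combination of interpolants of $m$.

Both $\xi m$ and $\sup_x|\xi([-a,x])|$ are uniformly $O_P(n^{-1/2})$, by Hoeffding's inequality and the standard maximal inequality for half-lines. After integration by parts, it suffices to bound the supremum and the total variation of $I_Zm$ uniformly in $Z$.

In case 1, Theorem 2 of Yarotsky (2013) states that $\|m-I_Zm\|_\infty\le Cq^{|Z|}$, with $C$ and $q<1$ independent of the nodes. Add the nodes one at a time. The $j$th increment of the interpolant has supremum at most $Cq^j$. Its derivative is $e^{-x^2/2}$ times a sum of $j$ exponentials with affine coefficients, so it has at most $2j-1$ zeros unless it vanishes identically. The variation of the increment is thus at most $Cjq^j$, which is summable.

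In case 2, $f=I_Zm$ solves $f''=f$ between consecutive nodes and decays exponentially beyond the extreme ones. Hence $0\le f\le1$. Its variation over a gap $[z,z']$ is at most $|m(z')-m(z)|+(z'-z)^2$. Its total variation is therefore at most that of $m$ plus $4a^2+2$. ∎

Our results also sharpen earlier comparisons, which were made between upper bounds. For $2<\rho<\infty$, the exponent $\theta/(2\theta+2)$ of the hybrid estimator of Lam et al. (2020) approaches $2/(\rho+2)$. By Theorem 2, that estimator does outperform KMM over $\mathcal S_B$, while its guarantee is weaker than the rate of KMM when $b<B$. For Lipschitz $m$, a histogram plug-in estimator has the uniform rate $n^{-1/(d+2)}$ over $\mathcal S_B$, by Theorem 4.3 of Györfi et al. (2002) and a change of measure. For $d\ge2$, it therefore has a better exponent than Gaussian KMM for every Lipschitz function that is not entire of finite order.

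Finally, the fixed shifts that witness our negative results are atomic, and we make no claim about an individual shift with regular densities. Restricting to smooth densities does not, however, improve any *uniform* rate. By compactness and the uniqueness of $\hat w$, $D_n$ is a continuous function of the sample points. Applying a common smoothing Markov kernel to $P$ and $Q$ exhibits any shift in $\mathcal S_b$ as a weak limit of shifts in $\mathcal S_b$ with smooth positive densities, and (4) passes to the limit.

## 5. Conclusion

For the Gaussian kernel with two or more covariates, the convergence rate of KMM determines the regularity of the regression function. The parametric rate characterizes the RKHS, polynomial rates characterize entire functions of finite order, and uniform logarithmic rates force nearly the corresponding decay of the approximation error. On an interval the parametric rate holds for a much larger class.

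We have treated equal sample sizes and the exact solution of (1), without a ridge penalty or a normalization constraint. It remains open which other kernels admit an exact converse like Theorem 1.
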